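\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\pr}[1]{\mathbb{P}\{#1\}}

\begin{document}

\title{A Counting Proof of Stability for\\ Random Admissible-Set Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Particles arrive in a compact space, and in every time slot a uniformly random admissible subset of them departs. We give a short proof of the theorem of Bouman, Borst and van Leeuwaarden that, under mild conditions on the arrivals, this system is stable when its load lies strictly below a mixture of region-based schedules. We assume that a schedule remains feasible when regions are dropped from it. The original proof uses this tacitly, and we show that it cannot be omitted. Our Lyapunov function is the logarithm of a product of factorials, and its drift is bounded in every state by one sum over all subsets of the particles.
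\end{abstract}

\section{Introduction}

This paper concerns a wireless network whose users may appear anywhere in a compact space. Interference determines which sets of packets can be sent together. These sets are called \emph{admissible}, and in every time slot the scheduler serves one of them, chosen uniformly at random. Bouman, Borst and van Leeuwaarden~\cite{BBL} proved that the network is stable if the space can be cut into finitely many regions such that some mixture of region-based schedules serves each region faster than traffic arrives there.

Their proof, which is the only one we know of, adapts arguments for discrete networks by Bonald and Feuillet~\cite{BF} and by Ni, Tan and Srikant~\cite{NTS}. It takes the Lyapunov function $\sum_k x_k\log x_k$, where $x_k$ is the number of packets in region~$k$, and splits the drift into a main term and a remainder. The remainder is bounded case by case. For the main term, the schedules are divided into those of nearly maximal weight and the rest, and the latter are shown to be unlikely in sufficiently congested states. The scheduler is thereby compared with a version of MaxWeight~\cite{TE}.

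We use $V=\log\prod_k x_k!$ instead, and measure both departures and arrivals against the number $Z$ of admissible sets. Up to additive constants, the departures in a slot lower $V$ on average by at least $\log Z$, and the arrivals raise it by at most $\rho\log Z$, where $\rho<1$ is the load. The first bound comes from a sum over \emph{all} subsets of the packets, in which the factorials cancel against binomial coefficients. So we never need to know which sets are likely to be served. The comparison with MaxWeight, the congestion threshold and the remainder estimates all disappear. The only result we quote is the standard Foster--Lyapunov criterion, on which~\cite{BBL} relies as well.

The ingredients have clear antecedents. By Stirling's formula, $V$ is a discrete form of the Lyapunov functions in~\cite{BF,BBL}, which are also customary for reaction networks~\cite{AK}. Cancellation of factorials is familiar from product-form distributions~\cite{Kelly}. Our bound on the departures is an instance of Gibbs' inequality, which is used in the analysis of random-access algorithms to show that a random schedule has nearly maximal weight; see for example~\cite{SS}.

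Section~\ref{model} sets up the model. Section~\ref{result} states the theorem, with an assumption that is tacit in~\cite{BBL} made explicit, and Section~\ref{proof} proves it. Appendix~\ref{prelim} recalls the Foster--Lyapunov criterion and checks its routine hypotheses.

\section{Model description}\label{model}

We use the model of~\cite{BBL}, in which packets are called particles. Let $H\subset\mathbb{R}^d$ be compact. A \emph{configuration} is a finite counting measure $y$ on $H$. The set $\Psi$ of configurations carries the $\sigma$-field generated by the maps $y\mapsto y(B)$, for Borel sets $B\subseteq H$. Particles are distinguishable even if they share a location, so that $y$ has $2^{y(H)}$ subsets $z\subseteq y$. Deleting $z$ leaves the configuration $y-z$.

The arrivals in successive slots are independent copies $U(0),U(1),\dots$ of a random configuration~$U$. Its size $A=U(H)$ is assumed to satisfy
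\begin{equation}\label{arr}
\pr{A=0}>0\qquad\text{and}\qquad \E{A\log A}<\infty,
\end{equation}
with $0\log 0=0$. This includes the batch arrivals of~\cite{BBL}.

\paragraph{Random admissible-set scheduling.}
A measurable family of configurations, containing all those with at most one particle, is declared \emph{admissible}. Let $Z(y)$ be the number of admissible subsets of $y$. In configuration~$y$, the scheduler picks each of them with probability $1/Z(y)$. Clearly
\begin{equation}\label{Z}
Z(y+u)\ge Z(y)\ge 1+y(H)\qquad\text{for all } y,u\in\Psi .
\end{equation}

\paragraph{System dynamics.}
The state of the system is the Markov chain on $\Psi$ given by
\[
Y(t+1)=Y(t)+U(t)-R(t),
\]
where $R(t)$ is the subset that the scheduler picks in configuration $Y(t)+U(t)$.

\paragraph{Guaranteed sets.}
Let $P_1,\dots,P_K$ be a partition of $H$ into nonempty Borel regions, and put $A_k=U(P_k)$. A set $S\subseteq\{1,\dots,K\}$ is \emph{guaranteed} if every configuration that consists of exactly one particle in each $P_k$ with $k\in S$ is admissible. We write $\Omega$ for the collection of guaranteed sets whose subsets are all guaranteed too.

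If subsets of admissible sets are admissible, then $\Omega$ is simply the collection of all guaranteed sets. This is the case in the protocol and SINR models~\cite{GK}, since silencing a transmitter cannot harm the others.

\section{Main result}\label{result}

The following is Theorem~3.1 of~\cite{BBL}. Its longer form, with a moment bound and convergence to equilibrium, is Theorem~\ref{full} below.

\begin{thm}\label{main}
Assume~\eqref{arr}. Suppose that for some partition $P_1,\dots,P_K$ there is a probability vector $(\alpha_S)_{S\in\Omega}$ with
\begin{equation}\label{load}
\E{A_k}<\sum_{S\in\Omega:\,k\in S}\alpha_S,\qquad k=1,\dots,K.
\end{equation}
Then $(Y(t))_{t\ge0}$ is positive Harris recurrent.
\end{thm}

The statement in~\cite{BBL} lets $S$ range over all guaranteed sets and does not mention closure under subsets. That property enters in the proof of Lemma~4.3 there, where the weight of a guaranteed set containing empty regions has to be bounded by that of a guaranteed set without empty regions. If it is simply left out, the statement is false.

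\begin{exmp}\label{counter}
Let $H=\{1,2,3\}$ and $P_k=\{k\}$. Apart from the configurations with at most one particle, admit only the one with a single particle at each of the three points. Let $A_1,A_2,A_3$ be independent Poisson variables with means $\frac34,\frac34,\frac14$. The set $\{1,2,3\}$ is guaranteed, although its two-element subsets are not, and giving it weight one would satisfy~\eqref{load}. However, a removal lowers $y(P_1)+y(P_2)-y(P_3)$ by at most $1$, whereas the arrivals in a slot raise it by $\frac54$ on average. By the strong law of large numbers, the number of particles tends to infinity almost surely.
\end{exmp}

The proof in~\cite{BBL} also takes each admissible set to have at most one particle per region, and the statement there requires $\E{A_k}>0$ for all $k$. We need neither condition.

\section{Proof}\label{proof}

Assume the hypotheses of Theorem~\ref{main}, and fix $\rho\in(0,1)$ such that $\E{A_k}\le\rho\sum_{S\ni k}\alpha_S$ for all $k$. For a configuration $y$, write $x_k=y(P_k)$ and define
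\[
W(y)=\prod_{k=1}^K x_k!\,,\qquad V(y)=\log W(y)\ge 0 .
\]
We first bound the effect of the departures on $V$.

\begin{lem}\label{dep}
If $R$ is a uniformly random admissible subset of $y\in\Psi$, then
\[
\E{V(y-R)}\le V(y)-\log Z(y)+K .
\]
\end{lem}

\begin{proof}
Sum over all subsets of $y$, admissible or not, choosing the particles region by region:
\[
\sum_{z\subseteq y}W(y-z)
=\prod_{k=1}^K\sum_{r=0}^{x_k}\binom{x_k}{r}(x_k-r)!
=W(y)\prod_{k=1}^K\sum_{r=0}^{x_k}\frac1{r!}
\le e^K\,W(y).
\]
No subset is picked with probability greater than $1/Z(y)$, so $\E{W(y-R)}\le e^K\,W(y)/Z(y)$. Take logarithms and apply Jensen's inequality.
\end{proof}

The arrivals undo at most a fraction $\rho$ of this decrease, up to a constant.

\begin{lem}\label{in}
For every $y\in\Psi$,
\[
\E{V(y+U)}\le V(y)+\rho\log Z(y)+\E{\log A!}.
\]
\end{lem}

\begin{proof}
Multiplying the inequalities $x+j\le(1+x)j$ for $j=1,\dots,a$ gives $(x+a)!\le x!\,(1+x)^a\,a!$. Since $\prod_k A_k!\le A!$, it follows that
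\[
V(y+U)\le V(y)+\sum_{k=1}^K A_k\log(1+x_k)+\log A!\,.
\]
For $S\in\Omega$, there are $\prod_{k\in S}(1+x_k)$ ways to take at most one particle of $y$ from each region of $S$, and each gives an admissible subset. This product is therefore at most $Z(y)$, and
\[
\sum_{k=1}^K\E{A_k}\log(1+x_k)
\le\rho\sum_{S\in\Omega}\alpha_S\log\prod_{k\in S}(1+x_k)
\le\rho\log Z(y).\qedhere
\]
\end{proof}

Adding the two bounds yields the longer form of Theorem~\ref{main}. Put $c=K+\E{\log A!}$, which is finite because $\log A!\le A\log A$.

\begin{thm}\label{full}
Under the hypotheses of Theorem~\ref{main}, the chain $(Y(t))_{t\ge0}$ is positive Harris recurrent, and its invariant probability measure $\pi$ satisfies $\int\log Z\,d\pi<\infty$. Moreover,
\[
\lim_{t\to\infty}\E{g(Y(t))\mid Y(0)=y}=\int g\,d\pi
\]
for every $y\in\Psi$ and every measurable $g$ with $|g|$ at most a constant multiple of $1+\log Z$.
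\end{thm}

\begin{proof}
Condition on $U$ and apply Lemma~\ref{dep} to $y+U$. Using $Z(y+U)\ge Z(y)$ and then Lemma~\ref{in}, we obtain for every $y\in\Psi$
\begin{equation}\label{drift}
\Delta V(y):=\E{V(Y(1))\mid Y(0)=y}-V(y)\le c-(1-\rho)\log Z(y).
\end{equation}
To put this in standard form, let $\hat V=2V/(1-\rho)$, $f=1+\log Z$ and $b=1+2c/(1-\rho)$. Fix an integer $m\ge e^b$. By~\eqref{Z} we have $\log Z\ge b$ outside $L_m=\{y:y(H)\le m\}$, so
\[
\Delta\hat V\le-f+b-\log Z\le -f+b\,\mathrm{I}_{L_m}.
\]
The function $\hat V$ is finite everywhere and bounded on $L_m$. By Lemma~\ref{small}, the chain is irreducible and aperiodic and $L_m$ is small. All claims now follow from Theorem~\ref{FL}.
\end{proof}

\begin{rem}
Theorem~4.5 of~\cite{BBL} draws the same conclusions with another function in place of $1+\log Z$. That function equals $1$ on a certain set, and elsewhere differs by a constant from
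\[
\sum_{k:\,x_k\ge1}\bigl(p_k(y)-\E{A_k}\bigr)\log x_k ,
\]
where $p_k(y)$ is the probability of a removal from $P_k$. Since $x_k\le Z(y)$, it is at most $K\log Z$ plus a constant. Those conclusions are thus contained in Theorem~\ref{full}.
\end{rem}

\begin{rem}
The moment bound can be made explicit. Start the system empty, take expectations in~\eqref{drift} at times $0,\dots,T-1$ and sum. As $V\ge0$, this gives $(1-\rho)\sum_{t<T}\E{\log Z(Y(t))}\le cT$. Dividing by $T$ and using the convergence in Theorem~\ref{full}, we find
\[
\int\log\bigl(1+y(H)\bigr)\,\pi(dy)\le\int\log Z\,d\pi\le\frac{K+\E{\log A!}}{1-\rho}.
\]
\end{rem}

\begin{rem}
Two variants need no new argument. If the departures in a slot precede the arrivals, apply Lemma~\ref{in} to $y-R$ and use $Z(y-R)\le Z(y)$ to recover~\eqref{drift}. If admissible sets are picked in proportion to weights in a fixed interval $[1,\kappa]$, as in~\cite[Remark~2]{BBL}, then each has probability at most $\kappa/Z(y)$. This adds $\log\kappa$ to $c$ and replaces $\frac12$ by $1/(1+\kappa)$ in the proof of Lemma~\ref{small}.
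\end{rem}

\section{Concluding remarks}

The proof separates the scheduler from the interference constraints. Lemma~\ref{dep} uses only that no subset is picked with probability above $1/Z$, and it holds for any partition. The guaranteed sets appear only in Lemma~\ref{in}, where they certify that $Z$ is large. Any other estimate of the form
\[
\sum_{k=1}^K\E{A_k}\log\bigl(1+y(P_k)\bigr)\le\rho\log Z(y)+\text{constant},\qquad y\in\Psi,
\]
with $\rho<1$ gives stability in the same way. Further stability conditions can therefore be sought by counting admissible sets, without returning to the dynamics.

\appendix
\section{Preliminary results}\label{prelim}

Consider a Markov chain with transition kernel $Q$ on a space with a countably generated $\sigma$-field. It is \emph{$\varphi$-irreducible}, for a nonzero measure $\varphi$, if every set of positive $\varphi$-measure is reached with positive probability from every state. A set $C$ is \emph{small} if $Q^m(y,\cdot)\ge\xi(\cdot)$ for some $m\ge1$, some nonzero measure $\xi$ and all $y\in C$. An irreducible chain is \emph{strongly aperiodic} if this holds for some $C$ with $m=1$ and $\xi(C)>0$. We use the Foster--Lyapunov criterion in the following form~\cite[Theorems~11.3.4 and~14.0.1]{MT}.

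\begin{thm}\label{FL}
Let the chain be $\varphi$-irreducible and strongly aperiodic. Suppose that
\[
Q\hat V-\hat V\le-f+b\,\mathrm{I}_C
\]
for a small set $C$, a constant $b$ and finite measurable functions $f\ge1$ and $\hat V\ge0$, with $\hat V$ bounded on $C$. Then the chain is positive Harris recurrent, and its invariant probability measure $\pi$ satisfies $\int f\,d\pi<\infty$. Moreover, $Q^tg(y)\to\int g\,d\pi$ for every state $y$ and every measurable $g$ with $|g|/f$ bounded.
\end{thm}

The $\sigma$-field of $\Psi$ is countably generated: by the $\pi$--$\lambda$ theorem, it is generated by the counts $y(B\cap H)$ for boxes $B$ with rational corners. The remaining hypotheses are checked as in~\cite{BBL}, which follows Leskel\"a and Unger~\cite{LU}. Let $y_0$ be the empty configuration.

\begin{lem}\label{small}
The chain $(Y(t))_{t\ge0}$ is $\delta_{y_0}$-irreducible and strongly aperiodic, and $L_m=\{y:y(H)\le m\}$ is small for every $m\ge1$.
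\end{lem}

\begin{proof}
With probability $p=\pr{A=0}>0$, a slot has no arrivals. In such a slot an empty system stays empty, and a nonempty configuration $y$ loses at least one particle with probability $1-1/Z(y)\ge\frac12$. Hence $Q^m(y,\cdot)\ge(p/2)^m\delta_{y_0}$ for all $y\in L_m$. This gives smallness and irreducibility, and the case $m=1$ gives strong aperiodicity.
\end{proof}

\end{document}
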